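# On the correctness of bisection for k-max-optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gorski and Ruzika showed that the $k$th largest cost coefficient of a feasible solution can be minimized by a bisection over sum problems with binary costs, provided that every feasible solution has at least $k$ elements. We give a simpler proof for the same algorithm. It reads optimality off two adjacent sum problems and needs neither monotonicity of the bisection test nor a separate treatment of equal costs.

*Keywords:* Combinatorial optimization; Bottleneck objective; k-max objective; Bisection

## 1. Introduction

Let $E$ be a ground set of $n$ elements with costs $c: E\to\mathbb R$, and let $F\subseteq 2^E$ be a nonempty family of *feasible solutions*. Throughout, $k\ge 1$ is an integer and $|S|\ge k$ for all $S\in F$. We write $k\text{-max}(S)$ for the $k$th largest of the costs $c(e)$, $e\in S$, counted with multiplicity. The problem is

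$$(k\text{MAX})\qquad \min_{S\in F}\ k\text{-max}(S).$$

For $k=1$ this is the classical bottleneck problem.

Gorski and Ruzika [1] solve ($k$MAX) in time $\mathcal O(T\log n)$, where $T=\Omega(n)$ is the time needed to minimize a sum of binary costs over $F$. Later work treats the $k$-max objective in multiple objective [2], shortest path [3] and inverse [4] problems. This note reproves the correctness theorem, the accompanying lemma and the time bound of [1], with no additional hypotheses.

We know of two earlier arguments. The proof in [1] follows an unknown optimal solution through the run. It shows, by two cases and a contradiction, that the index of its $k$th largest element never leaves the search interval. A second argument by contradiction identifies an iteration in which an optimal solution is found.

The other is the folklore threshold argument, familiar for paths from the contest problem *Telephone Lines* [5]. There one shows, for every threshold, that the test succeeds exactly when the threshold is at least the optimal value. The test is therefore monotone, and bisection finds its first success. For the algorithm of [1] this equivalence can fail when costs coincide (see Section 3), so one must also pass from costs to ranks and back.

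Both arguments relate each test to the optimum of ($k$MAX). We show that this step can be left out. Our invariant only records which test has succeeded and which has failed, so it is preserved by the very wording of the algorithm. The costs enter once, after the loop has stopped.

The ingredients are not new. That bisection finds two adjacent indices with different test outcomes, whether or not the test is monotone, is the view of van Gasteren and Feijen [6]. Our lower bound comes from a set that contains at least $k$ elements of every feasible solution. For $k=1$ this is the blocking set certificate of Edmonds and Fulkerson [7]. The contribution is only the shorter proof obtained by combining these two ideas. It uses no result from the literature.

## 2. Algorithm

Number the elements so that $c(e_1)\le\dots\le c(e_n)$, with ties in any order. For $0\le j\le n$ put $d_j(S):=|S\cap\{e_{j+1},\dots,e_n\}|$ and consider

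$$(\text{SP}_j)\qquad z_j:=\min_{S\in F} d_j(S).$$

This is the sum problem in which $e_1,\dots,e_j$ cost $0$ and all other elements cost $1$.

Algorithm 1 is the algorithm of [1] in compact notation. The midpoints used there, first $\lceil n/2\rceil$ and then $\mathrm{LB}+\lfloor(\mathrm{UB}-\mathrm{LB})/2\rfloor$, are exactly those of line 4.

**Algorithm 1** Bisection algorithm of Gorski and Ruzika

```
1: Number the elements so that c(e_1) ≤ ... ≤ c(e_n).
2: LB ← 1, UB ← n
3: while LB ≠ UB do
4:     j ← ⌊(LB + UB)/2⌋
5:     Compute a minimizer of (SP_j) and its value z_j.
6:     if z_j < k then UB ← j else LB ← j + 1
7: end while
8: return a minimizer S of (SP_UB).
```

We begin with the main result.

**Theorem 1.** *Algorithm 1 stops after at most $\lceil\log_2 n\rceil$ iterations and returns an optimal solution of ($k$MAX).*

**Proof.** Each iteration replaces the interval $\{\mathrm{LB},\dots,\mathrm{UB}\}$, of size $N\ge2$, by a subinterval of size $\lceil N/2\rceil$ or $\lfloor N/2\rfloor$. So after at most $\lceil\log_2 n\rceil$ iterations $\mathrm{LB}=\mathrm{UB}=:r$. At all times,

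$$z_{\mathrm{UB}}<k\le z_{\mathrm{LB}-1}. \tag{1}$$

Indeed, $z_n=0$ and $z_0=\min_{S\in F}|S|\ge k$, and line 6 moves a bound only after checking the inequality that (1) requires of it.

By (1), the returned solution $S$ has fewer than $k$ elements among $e_{r+1},\dots,e_n$, whereas every $S'\in F$ has at least $k$ elements among $e_r,\dots,e_n$. Since the costs are sorted,

$$k\text{-max}(S)\le c(e_r)\le k\text{-max}(S'). \qquad\square$$

The only property of $S\in F$ that was used is $d_r(S)<k$. This gives Lemma 2 of [1] at once, so the sum problem in line 8 can be saved when $n\ge2$.

**Lemma 2.** *If line 6 ever changes* UB, *then the minimizer computed in the last iteration that does so is optimal for ($k$MAX). Otherwise every feasible solution is optimal.*

**Proof.** In the first case that iteration has $j=r$, so its minimizer $S$ satisfies $d_r(S)<k$. In the second case $r=n$, and $d_n(S)=0<k$ for all $S\in F$. $\square$

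It remains to add up the work, counting a comparison of two costs as one step.

**Theorem 3.** *Let $n\ge 2$, and suppose that each* $(\text{SP}_j)$ *can be solved in time $T$. Then Algorithm 1 takes time $\mathcal O((T+n)\log n)$. Under the assumption $T=\Omega(n)$, which is also made in [1], this is $\mathcal O(T\log n)$.*

**Proof.** Sorting takes time $\mathcal O(n\log n)$. By Theorem 1 there are at most $\lceil\log_2 n\rceil+1$ sum problems, and each is set up and solved in time $\mathcal O(n+T)$. $\square$

## 3. Example

The following instance illustrates (1) in the presence of equal costs. Let $n=6$ and $k=2$, let $e_1,\dots,e_6$ have costs $1,2,2,2,3,4$, and let $F$ consist of

$$S_1=\{e_1,e_4,e_6\},\qquad S_2=\{e_2,e_5,e_6\}.$$

Then $(z_0,\dots,z_6)=(3,2,2,2,1,1,0)$. Table 1 records the run.

**Table 1.** The bounds after each iteration and the two sides of (1).

| Iteration | $j$ | $z_j$ | LB | UB | $z_{\mathrm{UB}}$ | $z_{\mathrm{LB}-1}$ |
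|---|---|---|---|---|---|---|
| Start | – | – | 1 | 6 | 0 | 3 |
| 1 | 3 | 2 | 4 | 6 | 0 | 2 |
| 2 | 5 | 1 | 4 | 5 | 1 | 2 |
| 3 | 4 | 1 | 4 | 4 | 1 | 2 |

The algorithm stops with $r=4$ and returns $S_1$. This solution has only one element in $\{e_5,e_6\}$, while both feasible solutions have two elements in $\{e_4,e_5,e_6\}$. Hence $S_1$ is optimal, with value $c(e_4)=2$.

The test at $j=3$ fails although $c(e_3)=2$ is already the optimal value. Thus $k\text{-max}(S)\le c(e_j)$ does not imply $d_j(S)<k$, even for optimal $S$. This implication is used in Case 2 of the proof of Theorem 1 in [1], and it is one direction of the threshold equivalence. Both arguments are easily repaired by working with ranks in place of costs. The proof in Section 2 does not use the implication.

## 4. Future research

The correctness of Algorithm 1 rests on the two inequalities $z_r<k\le z_{r-1}$. A natural question is whether similar local certificates can shorten the analysis of problems with several $k$-max objectives, such as those in [2]. The argument may also be useful when the sum problems are solved only approximately, since the test outcomes then need not be monotone.

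## References

[1] J. Gorski, S. Ruzika, On k-max-optimization, Operations Research Letters 37 (2009) 23–26.

[2] J. Gorski, K. Klamroth, S. Ruzika, Generalized multiple objective bottleneck problems, Report in Wirtschaftsmathematik 131, University of Kaiserslautern, 2010.

[3] L. Turner, Variants of the shortest path problem, Algorithmic Operations Research 6 (2) (2011) 91–104.

[4] T.H.N. Nhan, K.T. Nguyen, N.T. Hung, N.T. Toan, The inverse k-max combinatorial optimization problem, Yugoslav Journal of Operations Research 33 (2) (2023) 309–322.

[5] USA Computing Olympiad, Telephone Lines, contest problem, January 2008.

[6] A.J.M. van Gasteren, W.H.J. Feijen, The binary search revisited, technical note, Eindhoven University of Technology.

[7] J. Edmonds, D.R. Fulkerson, Bottleneck extrema, Journal of Combinatorial Theory 8 (1970) 299–306.
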